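\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{asmpR}{Assumption~R}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\sign}{\mathrm{sign}}

\title{The price of convexity in generalized Bayes inference on a personalized minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum clinically important difference (MCID) is the level of a diagnostic measure above which patients tend to report a benefit. It minimizes a non-convex risk. Convex surrogate losses give log-concave generalized posteriors, but those in use locate the MCID only under conditions such as symmetry. Here we ask how much of the remaining bias can be removed by adding parameters while keeping the loss convex. For a personalized MCID with $q$ strata, and departures of size $\delta$ from a symmetric model, we show that the smallest worst-case bias among all convex losses with $Jq$ parameters is $\delta^{J+1+o(1)}$ as $\delta\to0$. For fixed $\delta$, order $q\log(1/\eps)$ parameters are necessary and sufficient for bias $\eps$. The lower bound rests on a packing inequality for minimizers of convex risks. The upper bound is attained by an explicit loss whose generalized posterior is log-concave, has a data-augmentation Gibbs sampler, and concentrates at the rate $(q\log n/n)^{1/3}$ without any symmetry.
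\end{abstract}

\section{Introduction}

A treatment can move a diagnostic measure by an amount that a trial detects and a patient does not. The {\em minimum clinically important difference} (MCID) of Jaeschke et al.\ (1989) addresses this by tying the cutoff to what patients report. Hedayat et al.\ (2015) defined it as the minimizer of a misclassification risk and allowed it to depend on covariates. When that dependence is linear, the problem is a version of Manski's (1985) maximum score problem, and it inherits a discontinuous, non-convex loss.

There are two common responses. The first is to smooth the loss over a narrow window, as in Horowitz (1992), Hedayat et al.\ (2015), and Feng et al.\ (2022). The bias vanishes with the window, but the loss stays non-convex. The second is to use a convex surrogate. Wu and Martin (2022) took the negative log-likelihood of a working binary quantile regression (BQR) model, which gives a log-concave generalized posterior and a simple Gibbs sampler. They proved Fisher consistency when the two class-conditional densities are translates of one symmetric density. Liu et al.\ (2026) give other conditions under which such surrogates recover the maximum score parameter. Some condition is needed, since Hedayat et al.\ and Feng et al.\ exhibit distributions on which the standard convex losses are biased.

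A misspecified working model is usually improved by enlarging it. In the present case the original parameter need not even be kept, provided that the MCID can be computed from the new one. So we ask: {\em how many parameters does a convex loss need in order to locate the MCID to a given accuracy when symmetry fails?}

The closest earlier work concerns the dimension of convex surrogates in prediction problems. The general lower bounds there (Ramaswamy and Agarwal 2016; Finocchiaro et al.\ 2021) use the fact that $k$ linear constraints on a distribution suffice to keep a given point of $\RR^k$ optimal. This is effective against exact consistency; see Zhang (2026) for a recent application, and Dearborn and Frongillo (2020) for a related result on the mode. It cannot answer our question, because $q$ linear constraints also suffice to fix a $q$-dimensional MCID to any positive tolerance. A different use of convexity is required.

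After some background in Section~\ref{S:back}, we show in Section~\ref{S:main} that each block of $q$ parameters can remove one more power of the departure from symmetry, and that no convex loss does essentially better. In Section~\ref{S:post} we study the generalized posterior based on a loss that attains this bound. Section~\ref{S:conc} lists some limitations and open questions, and the proofs are in the Appendix.

\section{Background}
\label{S:back}

\subsection{Problem formulation}

Let $(X,Y,Z)\sim\prob$, where $X\in\RR$ is the diagnostic measure, $Y\in\{-1,+1\}$ is the patient's report, and the profile $Z$ lies in a known bounded set $\ZZ$ that spans $\RR^q$. Write
\[ \varpi=\prob(Y=1)\in(0,1), \qquad m_z(x)=\prob(Y=1\mid X=x,Z=z). \]
We use the version of the MCID adopted by Wu and Martin (2022), following Zhou et al.\ (2020): it is the point at which $m_z$ crosses $\varpi$. We suppose that this point is $\beta^{\star\top}z$ for some $\beta^\star=\beta^\star(\prob)$. Then $\beta^\star$ minimizes the weighted misclassification risk
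\[ \varpi^{-1}\prob(X<\beta^\top Z,\,Y=1)+(1-\varpi)^{-1}\prob(X\geq\beta^\top Z,\,Y=-1). \]
Hedayat et al.\ use the level $\frac12$ in place of $\varpi$. Our lower bound concerns distributions with $\varpi=\frac12$, so it applies to both versions.

Let $p(x,y\mid z)$ be the conditional density of $(X,Y)$ given $Z=z$, and put
\[ g(x,z)=\sum_{y=\pm1}(y-\E Y)\,p(x,y\mid z)=2\{m_z(x)-\varpi\}\,p(x\mid z). \]
The gradient of the misclassification risk is a positive multiple of $\E\{Z\,g(\beta^\top Z,Z)\}$. We measure errors on the scale of the MCID itself, by $\|\beta\|=\{\E(\beta^\top Z)^2\}^{1/2}$.

\subsection{Convex surrogate losses}

A {\em convex surrogate of dimension $k$} for a class $\mathscr P$ of distributions has three parts: a real-valued loss $L_u(x,y,z)$ that is convex in $u\in\RR^k$, a closed convex set $\UU\subseteq\RR^k$, and a map $\Gamma:\UU\to\RR^q$. For each $\prob\in\mathscr P$, we require that every $L_u$ be integrable and that the risk $R_\prob(u)=\E\{L_u(X,Y,Z)\}$ attain its minimum on $\UU$. There are no other conditions. The loss need not be smooth or depend on the data through a margin, and $\Gamma$ need not be continuous.

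A generalized posterior built from $L$ and a log-concave prior is log-concave, and its large-sample target is the set of minimizers of $R_\prob$. So the smallest worst-case bias available with $k$ parameters is
\[ \bias_k(\mathscr P)=\inf_{(L,\UU,\Gamma)}\ \sup_{\prob\in\mathscr P}\ \sup_{u\in\arg\min_\UU R_\prob}\|\Gamma(u)-\beta^\star(\prob)\|. \]
The BQR loss with fixed skewness and scale is an example with $k=q$. Wu and Martin's Proposition~1 says that its symmetric version has no bias on balanced distributions satisfying their symmetry assumption.

\section{MCID and convex losses with extra parameters}
\label{S:main}

\subsection{A stacked loss}

Suppose that the MCID is known to lie in $[-B,B]$, so that $\beta^\star$ belongs to the compact convex set $\BB=\{\beta:|\beta^\top z|\leq B\text{ for all }z\in\ZZ\}$. Our parameter is
\[ u=(\mu,\beta_1,\ldots,\beta_J)\in\UU=[-1,1]\times\BB^J,\qquad \Gamma(u)=\beta_J. \]
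Set $\beta_0=0$ and $\Delta_j=(\beta_j-\beta_{j-1})^\top z$. For a step size $\gamma>0$ and a window $\eta\in(0,\frac12]$, define
\begin{align}
s_j&=\tfrac12\Delta_j^2+\frac{\gamma}{2\eta^3}\max\bigl\{|x-\beta_{j-1}^\top z|,\ \eta\,|y-\mu+\eta\Delta_j|\bigr\},\notag\\
L_u(x,y,z)&=\tfrac12w_0(y-\mu)^2+\sum_{j=1}^Jw_js_j,\qquad w_j=\eta^{-4(J-j)}.\label{eq:loss}
\end{align}
This loss is jointly convex in $u$, and its dimension is $Jq+1$. If $\varpi$ is known, then $\mu$ can be fixed at $\E Y$ and the dimension is $Jq$.

The second argument of the maximum matters only for patients whose $x$ is within order $\eta$ of the previous threshold $\beta_{j-1}^\top z$. As a result, minimizing $\E s_j$ over $\beta_j$ approximately takes a gradient step on the misclassification risk, starting from $\beta_{j-1}$. The decreasing weights keep later terms from disturbing earlier ones, as in lexicographic optimization. Gradient descent on a smoothed misclassification risk is a familiar algorithm (e.g., Feng et al.\ 2022). The role of \eqref{eq:loss} is to obtain its whole path from one convex loss.

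\subsection{Approximate Fisher consistency}

In place of symmetry, we assume that the densities are Lipschitz and that $g$ crosses zero linearly.

\begin{asmpR}
For each $(y,z)$, the function $x\mapsto p(x,y\mid z)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. There is a $\beta^\star\in\BB$ with $g(x,z)(x-\beta^{\star\top}z)\geq0$ for all $(x,z)$. For some $\varrho\in(0,1)$,
\begin{equation}
\label{eq:contract}
|x-\beta^{\star\top}z-\gamma g(x,z)|\leq\varrho\,|x-\beta^{\star\top}z|,\qquad |x|\leq B,\quad z\in\ZZ.
\end{equation}
\end{asmpR}

If $g(x,z)/(x-\beta^{\star\top}z)$ lies between two positive constants on this range, then \eqref{eq:contract} holds for every small enough $\gamma$.

\begin{prop}
\label{P:upper}
Under Assumption~R, every minimizer over $\UU$ of the risk of \eqref{eq:loss} satisfies
\[ \|\beta_J-\beta^\star\|\leq B\varrho^J+C\eta, \]
where $C$ depends only on $(B,\Lambda,\gamma,\varrho)$. The same holds when $\mu$ is fixed at $\E Y$.
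\end{prop}

\begin{proof}
See Appendix~\ref{A:upper}.
\end{proof}

\subsection{The smallest possible bias}

To see whether this can be improved, we consider a setting that favors the data analyst, who is told that the truth is close to a given distribution. Fix a distribution $\prob_0$ for $(X,Y)$ with $\E Y=0$. Suppose that $X$ has a Lipschitz density $f_0$ with $f_0(0)>0$. Suppose also that $h_0(x)=\E(Y\mid X=x)$ is strictly increasing, has a bounded Lipschitz derivative, and satisfies $h_0(0)=0<h_0'(0)$. An example is Wu and Martin's balanced symmetric illustration, $(X\mid Y=y)\sim\mathsf N(y,2^2)$, for which $h_0(x)=\tanh(x/4)$.

Let $\mathscr N_q(\delta)$ consist of the following distributions. The profile $Z$ is uniform on the $q$ standard basis vectors, which label $q$ strata. The measure $X\sim f_0$ is independent of $Z$. In stratum $i$, the conditional mean of $Y$ given $X=x$ is $G_i\{h_0(x)\}$, where $G_i$ is infinitely differentiable on $[-1,1]$ and
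\[ G_i(\pm1)=\pm1,\qquad \sup_t|G_i'(t)-1|\leq\delta,\qquad \E\,G_i\{h_0(X)\}=0. \]
For $\delta<1$, each member is balanced and has strictly increasing response curves, whose slopes are within a factor $1\pm\delta$ of those under $\prob_0$. The following is our main result.

\begin{prop}
\label{P:main}
There are constants $C$ and $\delta_0\in(0,1/C)$, depending only on $\prob_0$, such that, for all $q\geq1$, $k\geq1$, and $0<\delta\leq\delta_0$,
\[ \bigl\{\delta\,e^{-C\sqrt{\log(1/\delta)}}\bigr\}^{1+k/q}\ \leq\ \bias_k\{\mathscr N_q(\delta)\}\ \leq\ (C\delta)^{1+\lfloor k/q\rfloor}. \]
In particular, $\bias_{Jq}\{\mathscr N_q(\delta)\}=\delta^{(J+1)\{1+o(1)\}}$ as $\delta\to0$, uniformly in $J$ and $q$.
\end{prop}

\begin{proof}
See Appendices~\ref{A:lemmas} and~\ref{A:main}.
\end{proof}

Now fix $\delta\leq\delta_0$. Let $\mathscr P$ be any class that contains $\mathscr N_q(\delta)$ and whose members satisfy Assumption~R with a common $\ZZ$ and common constants. By Propositions~\ref{P:upper} and~\ref{P:main},
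\[ \min\{k:\bias_k(\mathscr P)\leq\eps\}\asymp q\log(1/\eps),\qquad \eps\to0, \]
uniformly in $q$. The misclassification loss has no bias with $q$ parameters, so the factor $\log(1/\eps)$ is due entirely to convexity.

The same class shows why the earlier lower bounds do not apply. Given $\prob\in\mathscr N_q(\delta)$, fix the mean of $Y1\{|X-\beta^\star_i(\prob)|\leq\eta\}$ in each stratum. Every member of the class that meets these $q$ linear constraints has an MCID within $O(\eta)$ of that of $\prob$, however small $\eta$ is.

Our proof instead looks outside the class. For each of many possible MCIDs, we construct a random member of $\mathscr N_q(\delta)$ having that MCID. We also construct one random reference distribution, whose response curves may equal $\frac12$ at many points. The law of any $k$ linear functionals under each of the former is bounded by a multiple of their law under the reference. Convexity transfers this bound to the law of a slightly perturbed risk minimizer. The minimizer under the reference must then point to each of the possible MCIDs with some minimum probability, which limits how many there can be.

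\section{A log-concave generalized posterior for the MCID}
\label{S:post}

\subsection{Definition}

Given iid data $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, let $\widehat R(u)$ be the sample average of the loss \eqref{eq:loss}. With a uniform prior and a learning rate $c>0$, define the posterior $\Pi_n$ by the log-concave density
\[ \pi_n(u)\propto\exp\{-cn\widehat R(u)\},\qquad u\in\UU. \]
Inference for a patient with profile $\tilde z$ is based on the marginal distribution of $\beta_J^\top\tilde z$.

\subsection{Gibbs sampler}

The stacked loss keeps the latent variable structure that motivated the BQR model. Since $2\max\{|a|,|b|\}=|a+b|+|a-b|$, we can write
\[ cn\widehat R(u)=\tfrac12u^\top\Omega_0u-a_0^\top u+\sum_{l=1}^{2nJ}|a_l^\top u-b_l|+\text{constant}, \]
where $\Omega_0$ is positive definite if $Z_1,\ldots,Z_n$ span $\RR^q$. This is a median regression with $2J$ pseudo-observations per patient. As in Kozumi and Kobayashi (2011), the identity $e^{-|t|}=\int_0^\infty(2\pi v)^{-1/2}e^{-(t^2/v+v)/2}\,dv$ gives a sampler with two blocks. Given $u$, the latent $v_l$ are independent generalized inverse Gaussian variables, with densities proportional to $v^{-1/2}\exp[-\{(a_l^\top u-b_l)^2/v+v\}/2]$. Given $v$,
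\[ u\sim\mathsf N\Bigl\{\Omega^{-1}\Bigl(a_0+\sum_l\frac{a_lb_l}{v_l}\Bigr),\,\Omega^{-1}\Bigr\}\text{ truncated to }\UU,\qquad \Omega=\Omega_0+\sum_l\frac{a_la_l^\top}{v_l}. \]

\subsection{Concentration rate}

\begin{prop}
\label{P:rate}
Suppose that Assumption~R holds, $n\geq3$, and $\eta=(q\log n/n)^{1/3}\leq\frac12$. Take $J=\lceil\log\eta/\log\varrho\rceil$ and any $c\geq\eta$. Then, with probability at least $1-3/n$,
\[ \Pi_n\bigl\{\|\beta_J-\beta^\star\|>C(q\log n/n)^{1/3}\bigr\}\leq1/n, \]
where $C$ depends only on $(B,\Lambda,\gamma,\varrho)$.
\end{prop}

\begin{proof}
See Appendix~\ref{A:rate}.
\end{proof}

Up to the logarithm, this is the rate that Feng et al.\ (2022) obtain for Lipschitz densities and show to be minimax under their conditions. Their objective is non-convex, and the guarantee for their algorithm assumes restricted strong convexity on the region searched. Syring and Martin (2023) give concentration rates for the Gibbs posterior based on the original non-convex loss. Proposition~\ref{P:rate} shows that a log-concave posterior with $O(q\log n)$ parameters attains the cube-root rate.

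\section{Conclusion}
\label{S:conc}

Without symmetry, no finite-dimensional convex loss is Fisher consistent for the MCID. Its bias can, however, be made to decrease geometrically in $k/q$, and Proposition~\ref{P:main} identifies the best ratio as $\delta^{1+o(1)}$. Log-concavity and data augmentation can therefore be retained at the cost of a logarithmic factor in the dimension.

The lower bound has some limitations. Like Fisher consistency itself, it concerns the risk minimizers of a loss chosen before seeing the data. Its dependence on $q$ is proved for a stratified design. For any design with an intercept, the $q=1$ bound still applies, by taking $Z$ independent of $(X,Y)$ and averaging the loss over $Z$. Also, $\mathscr N_q(\delta)$ controls only one derivative. With a uniform bound on second derivatives, Newton's method suggests that order $\log\log(1/\eps)$ parameters should suffice for fixed $q$, and we have no matching lower bound.

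Two practical questions also remain. We have not bounded the mixing time of the Gibbs sampler, and the wide range of the weights $w_j$ calls for numerical care. Nor have we shown that credible intervals attain their nominal coverage. Since Proposition~\ref{P:rate} allows any $c\geq\eta$, it would be natural to select $c$ by the calibration algorithm of Syring and Martin (2019).

\appendix
\section{Appendix}

Throughout, $C$ may change from line to line, with the dependence allowed in the proposition being proved.

\subsection{Proof of Proposition~\ref{P:upper}}
\label{A:upper}

Let $u$ be a minimizer. Each $s_j$ is $\gamma/(2\eta^2)$-Lipschitz in $\mu$, and $\sum_{j\geq1}w_j\leq2\eta^4w_0$. Moving $\mu$ toward $\E Y$ cannot decrease the risk, so $|\mu-\E Y|\leq\gamma\eta^2$.

Put $e_j=\beta_j-\beta^\star$, and replace $\beta_j$ by $\beta_j-te_j$, which stays in $\BB$ for $t\in[0,1]$. Let $\dot s_j$ be the right derivative of $s_j$ at $t=0$. The only other term that changes is $s_{j+1}$, when $j<J$, and it changes by at most $C\eta^{-3}t|e_j^\top z|$. Since $w_{j+1}=\eta^4w_j$, optimality gives
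\begin{equation}
\label{eq:opt}
-\E\dot s_j\leq C\eta\,\E|e_j^\top Z|.
\end{equation}

Write $\tilde y=y-\mu+\eta\Delta_j$. Off the null set on which the two arguments of the maximum are equal,
\[ -\dot s_j=e_j^\top z\,\Bigl[\Delta_j+\frac{\gamma}{2\eta}\,\sign(\tilde y)\,1\{|x-\beta_{j-1}^\top z|<\eta|\tilde y|\}\Bigr]. \]
By the Lipschitz condition, the conditional mean of the bracket given $Z=z$ is
\[ \Delta_j+\gamma\sum_y\tilde y\,p(\beta_{j-1}^\top z,y\mid z)+O(\eta)=e_j^\top z-\{e_{j-1}^\top z-\gamma g(\beta_{j-1}^\top z,z)\}+O(\eta). \]
Hence \eqref{eq:contract} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:drift}
-\E\dot s_j\geq\|e_j\|^2-(\varrho\|e_{j-1}\|+C\eta)\|e_j\|.
\end{equation}
For later use, note that \eqref{eq:drift} holds at every $u\in\UU$ with $|\mu-\E Y|\leq C\eta$. Combining \eqref{eq:opt} and \eqref{eq:drift} yields $\|e_j\|\leq\varrho\|e_{j-1}\|+C\eta$. The claim follows because $\|e_0\|\leq B$.

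\subsection{A packing inequality for convex risk minimizers}
\label{A:lemmas}

Fix $k$. For random vectors $a$ and $a'$ of the same length, write $a\preceq_Ka'$ if
\[ \Pr(Aa\in\cdot\,)\leq K\Pr(Aa'\in\cdot\,)\quad\text{for every matrix $A$ with $k$ rows}. \]
This relation is transitive, with the constants multiplying. It is preserved by adding the same independent vector to both sides, and by mixing both sides with the same weights.

The first lemma is the only place where convexity of the loss is used. The density formula in its proof is the one used for objective perturbation by Chaudhuri et al.\ (2011).

\begin{lem}
\label{L:pack}
Let $\mathcal A$ be a compact set of vectors. For $a\in\mathcal A$, let $\prob_a$ have density $\pi_0+\sum_\alpha a_\alpha\pi_\alpha\in[\frac12,\frac32]$ relative to a distribution $\bar\prob$, where the $\pi$'s are fixed bounded functions. Let $L_u$ be $\bar\prob$-integrable and convex in $u\in\RR^k$, with risk $R_a$ under $\prob_a$, and let $\UU$ be closed and convex. Let $\mathcal A_1,\ldots,\mathcal A_N\subseteq\mathcal A$ be compact. Suppose that:
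\begin{itemize}
\item[(i)] $\arg\min_\UU R_a$ is non-empty for $a\in\bigcup_i\mathcal A_i$, and the $N$ sets $\bigcup_{a\in\mathcal A_i}\arg\min_\UU R_a$ are disjoint;
\item[(ii)] there are random vectors $a_i\in\mathcal A_i$ and $a'\in\mathcal A$ with $a_i\preceq_Ka'$ for every $i$.
\end{itemize}
Then $N\leq2\cdot3^kK$.
\end{lem}

\begin{proof}
Let $\KK$ be the intersection of $\UU$ with a closed ball. Let $\mathcal A_i'$ be the set of $a\in\mathcal A_i$ for which $\arg\min_\UU R_a$ meets $\KK$, and take the ball so large that $\Pr(a_i\in\mathcal A_i')\geq\frac12$ for every $i$. Since $R_a(u)$ is jointly continuous, the sets $\mathcal A_i'$ and $\KK_i=\KK\cap\bigcup_{a\in\mathcal A_i}\arg\min_\UU R_a$ are compact. By (i), the $\KK_i$ have disjoint open neighborhoods $O_i$.

Let $\varphi_\sigma$ be a smooth even density supported in the ball of radius $\sigma$, and set
\[ F_a=\{R_a+\sigma^{-1}\mathrm{dist}(\cdot,\KK)^2\}*\varphi_\sigma+\sigma|\cdot|^2. \]
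This function is smooth and strongly convex, so $\nabla F_a$ is a diffeomorphism of $\RR^k$. Let $\hat u(a,w)=(\nabla F_a)^{-1}(w)$, the minimizer of $F_a(u)-w^\top u$.

We claim that, for small enough $\sigma$, $\hat u(a,w)\in O_i$ whenever $a\in\mathcal A_i'$ and $|w|\leq\sigma$. To see this, take $\sigma_m\to0$, $|w_m|\leq\sigma_m$, and $a^{(m)}\to a$ in $\mathcal A_i'$, and let $u_m$ be the corresponding minimizers. Jensen's inequality and a comparison with a minimizer of $R_a$ in $\KK$ give
\[ R_{a^{(m)}}(u_m)+\sigma_m^{-1}\mathrm{dist}(u_m,\KK)^2-\sigma_m|u_m|\leq\min_\UU R_a+o(1). \]
By convexity, the risks are uniformly bounded below by a constant multiple of $-(1+|u|)$. So $\mathrm{dist}(u_m,\KK)\to0$, and every limit point of $u_m$ lies in $\KK_i$. The claim follows by compactness, and we fix such a $\sigma$.

Let $W\sim\varphi_\sigma$ be independent of everything else. Given $a$, the density of $\hat u(a,W)$ is
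\[ u\mapsto\varphi_\sigma\{\nabla F_a(u)\}\det\nabla^2F_a(u). \]
For fixed $u$, the gradient is an affine function of $a$ with values in $\RR^k$. So (ii) gives
\[ \E\,\varphi_\sigma\{\nabla F_{a_i}(u)\}\leq K\,\E\,\varphi_\sigma\{\nabla F_{a'}(u)\}. \]
Define $\bar F$ from $\bar\prob$ in the same way as $F_a$. The loss is convex at every data point, so $F_a-\frac12\bar F$ and $\frac32\bar F-F_a$ are convex. Thus $\det\nabla^2F_a(u)/\det\nabla^2\bar F(u)\in[2^{-k},(3/2)^k]$ for all $a\in\mathcal A$. It follows that the density of $\hat u(a_i,W)$ is at most $3^kK$ times that of $\hat u(a',W)$. Hence $\frac12\leq3^kK\Pr\{\hat u(a',W)\in O_i\}$, and summing over $i$ finishes the proof.
\end{proof}

The next two lemmas are used to verify (ii). A {\em box} is a product of compact intervals, some of which may be points. By the Brunn--Minkowski inequality, a linear image of the uniform distribution on a box has a log-concave density on its affine hull, given by normalized volumes of sections. That density is symmetric about the image of the center, and so it is largest there.

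\begin{lem}
\label{L:scale}
If the law of $V$ is a mixture of uniform distributions on boxes centered at the origin, then $V\preceq_{s^k}sV$ for every $s\geq1$.
\end{lem}

\begin{proof}
Condition on the box. Then $AV$ has an even log-concave density $f$ on a subspace of dimension $k'\leq k$. The density of $sAV$ at $b$ is $s^{-k'}f(b/s)\geq s^{-k}f(b)$.
\end{proof}

\begin{lem}
\label{L:sparse}
Let $D$ be a finite set, let $\nu\in[-1,1]^D$, and let $M\geq2$. Let $U$ be uniform on $[-1,1]^D$, and let $S\subseteq D$ be an independent random set with $\Pr(S\supseteq S_0)\geq M^{-|S_0|}$ for every $S_0\subseteq D$. Write $U_S$ for $U$ with its coordinates outside $S$ set to zero. Then
\[ \nu+U\preceq_K2M\,U_S,\qquad K=(2M)^{3k+2|D|/M}. \]
\end{lem}

\begin{proof}
The case $A=0$ is trivial. Otherwise, after deleting redundant rows, we may assume that $A$ has full row rank. Let $f$ be the density of $A(\nu+U)$. Fix a point $b=Ay$ in its support, with $y\in[-2,2]^D$.

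Consider the polytope of vectors $y'$ with $Ay'=b$, where $y'_\alpha\in[0,M]$ if $y_\alpha\geq0$ and $y'_\alpha\in[-M,0]$ otherwise. It contains $y$, and the $\ell_1$ norm is linear on it. So it has a vertex $y'$ with $\ell_1$ norm at most $2|D|$. At most $k$ coordinates of a vertex are interior to their intervals, and at most $2|D|/M$ coordinates of $y'$ equal $\pm M$. Enlarge the support of $y'$ to a set $S_0$ whose columns span the range of $A$, with $|S_0|\leq2k+2|D|/M$.

For fixed $S\supseteq S_0$, let $f_S$ be the density of $2MAU_S$. The box
\[ \mathcal B=y'+[-M,M]^{S_0}\times[-2M,2M]^{S\setminus S_0} \]
fills a fraction $2^{-|S_0|}$ of $[-2M,2M]^S$. So $f_S(b)\geq2^{-|S_0|}f_{\mathcal B}(b)$, where $f_{\mathcal B}$ is the density of the image under $A$ of the uniform distribution on $\mathcal B$. The center of $\mathcal B$ maps to $b$, and the uniform distribution on $[-2M,2M]^D$ is a mixture of translates of that on $\mathcal B$. Therefore
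\[ f_{\mathcal B}(b)=\sup f_{\mathcal B}\geq\sup f_D\geq(2M)^{-k}\sup f. \]
Averaging over $S$, the absolutely continuous part of the law of $2MAU_S$ has density at least $(2M)^{-|S_0|-k}f(b)\geq f(b)/K$ at $b$.
\end{proof}

\subsection{Proof of Proposition~\ref{P:main}}
\label{A:main}

\paragraph{Upper bound.}
Each $G_i$ satisfies $|G_i(t)-t|\leq\delta$, so for small $\delta$ the MCID in every stratum lies in $[-B,B]$ with $B=C\delta$. In stratum $i$ we have $g(x,z)=f_0(x)G_i\{h_0(x)\}$. By the mean value theorem,
\[ g(x,z)=f_0(0)h_0'(0)\{1+O(\delta)\}(x-\beta_i^\star),\qquad |x|\leq B. \]
So Assumption~R holds with $\gamma=1/\{f_0(0)h_0'(0)\}$ and $\varrho=C\delta$. Apply Proposition~\ref{P:upper} with $\mu=0$ and $J=\lfloor k/q\rfloor$, leave any remaining coordinates unused, and let $\eta\to0$. If $k<q$, take $\Gamma=0$.

\paragraph{A tree of perturbations.}
For the lower bound, put
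\[ \ell=\{\log(1/\delta)\}^{1/2},\qquad M=\lceil e^\ell\rceil,\qquad r_j=\delta M^{-2}(6M)^{-j},\quad j\geq0. \]
We take $\delta_0$ small, so $M$ is large. We first describe a single stratum, in terms of the variable $t=h_0(x)$. The use of nested intervals follows lower bounds for root finding from linear measurements (Sikorski 1982).

Take an $M$-ary tree of depth $d\geq1$ with root $o$. A node $v$ at depth $j$ has a center $t_v$ and an interval $I_v=(t_v-3r_j,t_v+3r_j)$. Here $t_o=0$, and the children of $v$ have centers $t_v+6ir_{j+1}$, $i=0,\ldots,M-1$. Their intervals are disjoint and lie in $(t_v-r_j,t_v+r_j)$. The centers of the leaves are distinct multiples of $6r_d$.

Fix a smooth $\chi:\RR\to[0,1]$ that equals 1 on $[-2,2]$ and has compact support in $(-3,3)$. Put $\chi_v(t)=\chi\{(t-t_v)/r_j\}$, except that $\chi_v=0$ if $v$ is a leaf. Put $\omega_v=\chi_{\mathrm{parent}(v)}-\chi_v$, where $\chi_{\mathrm{parent}(o)}(t)$ means $\chi(6t)$. If $v\neq o$, then $\omega_v$ has compact support in its parent's interval. Also, $\omega_v$ vanishes on the interval of every strict descendant of $v$. Attach to $v$ the functions
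\[ \phi_{v,1}(t)=(t-t_v)\,\omega_v(t)\quad(v\neq o),\qquad \phi_{v,2}(t)=r_j\,\omega_v(t)\quad(v\text{ not a leaf}). \]
Index all these functions by $\alpha$. They satisfy $|\phi_\alpha|\leq4r_0$ and $|\phi_\alpha'|\leq C$.

The variable $H=h_0(X)$ is non-degenerate, lies in $(-1,1)$, and has mean zero. So we can fix a smooth $\psi$ with compact support in $(0,1)$ and $\E\psi(H)=1$. For a coefficient vector $a$, define
\[ \widetilde G_a(t)=t\{1-\chi_o(t)\}+\sum_\alpha a_\alpha\phi_\alpha(t),\qquad G_a=\widetilde G_a-\{\E\widetilde G_a(H)\}\,\psi. \]
Then $G_a$ is affine in $a$, satisfies $\E G_a(H)=0$, and equals $t$ outside a fixed compact subset of $(-1,1)$. Moreover, $|\E\widetilde G_a(H)|\leq\sup_t|\widetilde G_a(t)-t|$.

\paragraph{The reference distribution.}
Switch each node {\em on} independently with probability $1/M$, and let the $U_\alpha$ be independent and uniform on $[-1,1]$. Let $\kappa(v)$ count the nodes that are on and are siblings of a strict ancestor of $v$. For a coordinate $\alpha$ attached to $v$, set
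\[ \zeta_\alpha=1\{v\text{ is on}\}\,2^{-\kappa(v)}\,U_\alpha. \]
For every configuration of switches and every $t$,
\begin{equation}
\label{eq:noise}
\Bigl|\sum_\alpha\zeta_\alpha\phi_\alpha(t)\Bigr|\leq CMr_0,\qquad \Bigl|\sum_\alpha\zeta_\alpha\phi'_\alpha(t)\Bigr|\leq CM.
\end{equation}
Indeed, the nodes whose intervals contain $t$ form a possibly empty chain $v_0,\ldots,v_l$ descending from the root. Let $\mathcal C_j$ be the set of children of $v_j$ that are not in the chain. The function $\omega_v$ vanishes near $t$ unless $v\in\{o,v_l\}\cup\bigcup_j\mathcal C_j$. A node of $\mathcal C_i$ that is on is counted in $\kappa(v)$ for every $v\in\mathcal C_j$ with $j>i$. So the sum of $2^{-\kappa(v)}$ over the relevant nodes that are on is at most $2+M(1+\frac12+\cdots)=2M+2$. This proves \eqref{eq:noise}.

The reference coefficient vector is $a'=2M\zeta$. By \eqref{eq:noise}, $|G_{a'}(t)-t|\leq CM^2r_0=C\delta$.

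\paragraph{Members of the class.}
Fix a leaf, with center $\theta$. Let $D$ be the set of the $2d$ coordinates attached to the path from the root to that leaf. For a node $v$ at depth $j$ on the path, put $\nu_{v,1}=1$ and $\nu_{v,2}=(t_v-\theta)/r_j\in[-1,1]$. Put $\nu=0$ off $D$. In $\sum_\alpha\nu_\alpha\phi_\alpha$, the root contributes $-\theta\omega_o$ and every other path node contributes $(t-\theta)\omega_v$. The latter functions $\omega_v$ sum to $\chi_o$, so
\[ \widetilde G_\nu(t)=t-\theta\,\chi(6t). \]
Let $\zeta^\circ$ be the vector $\zeta$ recomputed after switching off the path nodes and all their siblings. Define
\[ a_\theta=\nu+r_0(U_D+\zeta^\circ). \]
Both $\zeta^\circ$ and $U_D$ obey \eqref{eq:noise}, the latter because it is the value of $\zeta$ when exactly the path nodes are on. As $|\theta|\leq r_0$, we get $|G_{a_\theta}'-1|\leq CMr_0=C\delta/M\leq\delta$.

Every $\phi_\alpha$ with $\alpha\in D$ vanishes at $\theta$. So does every $\phi_\alpha$ with $\zeta^\circ_\alpha\neq0$, since the parent of its node is off the path. For small $\delta$ we also have $\chi(6\theta)=1$ and $\psi(\theta)=0$. Therefore $G_{a_\theta}(\theta)=0$.

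Now use an independent copy of the construction in each stratum, and concatenate the coefficient vectors. From here on, $\theta=(\theta_1,\ldots,\theta_q)$ is a vector of leaf centers and $|D|=2qd$. Let $\prob_a$ be the resulting distribution of $(X,Y,Z)$. We have shown that $\prob_{a_\theta}$ always belongs to $\mathscr N_q(\delta)$ and has $\beta_i^\star=h_0^{-1}(\theta_i)$.

Let $\bar\prob\in\mathscr N_q(\delta)$ be the distribution with every $G_i$ equal to the identity. In each stratum, the density of $\prob_a$ relative to $\bar\prob$ is $\{1+yG_a(t)\}/(1+yt)$. This is affine in $a$ with bounded coefficients. For small $\delta$, it lies in $[\frac12,\frac32]$ on the supports of $a'$ and of every $a_\theta$. Each of those supports is a finite union of boxes, and so is compact.

\paragraph{Comparison with the reference.}
Let $S$ be the set of coordinates in $D$ whose node is on. The pair $(U_D,S)$ is independent of $\zeta^\circ$. Two applications of Lemma~\ref{L:scale} and one of Lemma~\ref{L:sparse} give
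\[ a_\theta\ \preceq_{r_0^{-k}}\ \nu+U_D+\zeta^\circ\ \preceq_{M^k}\ \nu+U_D+M\zeta^\circ\ \preceq_{K_1}\ 2MU_S+M\zeta^\circ, \]
where $K_1=(2M)^{3k+4qd/M}\leq(2M)^{3k}2^{qd}$.

Let $\mathcal E$ be the event that all siblings of path nodes are off. It is independent of $(U_D,S,\zeta^\circ)$, and its probability is $(1-1/M)^{(M-1)qd}\geq e^{-qd}$. On $\mathcal E$, the vector $\zeta$ equals $U_S$ on $D$. It equals $\zeta^\circ/2$ below the siblings of those path nodes that are on, and it equals $\zeta^\circ$ elsewhere. Thus $a'$ is obtained from $2MU_S+M\zeta^\circ$ by doubling a set of coordinates determined by the switches. Condition on the switches and apply Lemma~\ref{L:scale} to those coordinates, at a cost of $2^k$. Removing the conditioning on $\mathcal E$ costs $e^{qd}$. Altogether,
\[ a_\theta\preceq_Ka',\qquad K=(16M^6/\delta)^k(2e)^{qd}. \]

\paragraph{Counting.}
The number of integer vectors $m$ with $\sum_{i=1}^qm_i^2\leq q$ is at most $(e\sum_{j=-\infty}^\infty e^{-j^2})^q\leq5^q$. A greedy selection therefore gives $N\geq(M^d/5)^q$ vectors $\theta$ whose pairwise distances in $\|\cdot\|$ exceed $6r_d$. The corresponding vectors $\beta^\star$ are more than $6r_d/\sup h_0'$ apart.

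Suppose that a convex surrogate of dimension $k$ has worst-case bias at most $3r_d/\sup h_0'$. Then distributions belonging to two different selected $\theta$ cannot share a risk minimizer. Lemma~\ref{L:pack} gives $N\leq2\cdot3^kK$. Since $20e<55$, this implies
\[ (M/55)^{qd}\leq(48M^6/\delta)^k. \]
That inequality is false for
\[ d=1+\Bigl\lfloor\frac kq\cdot\frac{\log(48M^6/\delta)}{\log(M/55)}\Bigr\rfloor. \]
So, for this $d$, every surrogate has bias greater than $3r_d/\sup h_0'$. Finally, $\log M=\ell+O(1)$, and hence
\[ \log(1/r_d)=\ell^2+2\log M+d\log(6M)\leq(1+k/q)(\ell^2+C\ell). \]
After increasing $C$ to absorb the factor $3/\sup h_0'$, this is the stated lower bound.

\subsection{Proof of Proposition~\ref{P:rate}}
\label{A:rate}

Write $\PP_n$ for the sample average. We use a standard bound for a suitably measurable VC-subgraph class of index $V$ whose members satisfy $|f|\leq b$. With probability at least $1-1/n$, simultaneously over the class,
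\begin{equation}
\label{eq:vc}
|\PP_nf-\E f|\leq C\bigl\{(\E f^2\cdot V\log n/n)^{1/2}+bV\log n/n\bigr\}.
\end{equation}
This follows from Proposition~2.1 of Gin\'e and Guillou (2001) and Talagrand's inequality, applied to the $O(\log n)$ subclasses $\{f:\E f^2\leq4^{-i}b^2\}$.

We apply \eqref{eq:vc} to the single function $y$, to the class $\{(\beta^\top z)^2:\beta\in2\BB\}$, and to the class of derivatives $\dot s_j$ from Appendix~\ref{A:upper}. The last class is indexed by $(\mu,\beta_{j-1},\beta_j)$ and is the same for all $j$. In each case, the subgraphs are described by a bounded number of polynomial inequalities of bounded degree in at most $2q+1$ parameters. So $V\leq Cq$ by Theorem~2.2 of Goldberg and Jerrum (1995), and $V\log n/n\leq C\eta^3$.

At every data point, including ties,
\[ |\dot s_j|\leq C|e_j^\top z|\,\bigl[1+\eta^{-1}1\{|x-\beta_{j-1}^\top z|\leq C\eta\}\bigr]. \]
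Thus $|\dot s_j|\leq C/\eta$ and $\E\dot s_j^2\leq C\|e_j\|^2/\eta$. With probability at least $1-3/n$, we therefore have $|\PP_nY-\E Y|\leq C\eta$ and, uniformly in the parameters,
\begin{equation}
\label{eq:unif}
|\PP_n\dot s_j-\E\dot s_j|\leq C(\eta\|e_j\|+\eta^2),\qquad \bigl|\PP_n(\beta^\top Z)^2-\|\beta\|^2\bigr|\leq C(\eta\|\beta\|+\eta^2).
\end{equation}
We work on this event.

Let $\hat u$ minimize $\widehat R$ over $\UU$, and put $\hat e_j=\hat\beta_j-\beta^\star$. The optimality arguments in Appendix~\ref{A:upper} apply with $\PP_n$ in place of $\E$. They give $|\hat\mu-\PP_nY|\leq\gamma\eta^2$ and, at $\hat u$, $-\PP_n\dot s_j\leq C\eta\,\PP_n|\hat e_j^\top Z|$. Together with \eqref{eq:drift} and \eqref{eq:unif}, this yields
\[ \|\hat e_j\|^2\leq(\varrho\|\hat e_{j-1}\|+C\eta)\|\hat e_j\|+C\eta^2. \]
So $\|\hat e_j\|\leq\varrho\|\hat e_{j-1}\|+C\eta$, and $\|\hat e_J\|\leq C\eta$ by the choice of $J$.

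It remains to control the spread of the posterior. Let $Q(u)=cn\{\widehat R(u)-\widehat R(\hat u)\}$ and $k=Jq+1\leq Cq\log n$. Convexity gives $Q\{(u+\hat u)/2\}\leq Q(u)/2$, so $\int_\UU e^{-Q/2}\leq2^k\int_\UU e^{-Q}$. By Markov's inequality, $\Pi_n(Q>2k+2\log n)\leq1/n$. Off this event, $\widehat R(u)-\widehat R(\hat u)\leq C\eta^3/c\leq C\eta^2$.

Let $\hat\Delta_j$ be the value of $\Delta_j$ at $\hat u$. Since $\widehat R-\frac12\sum_jw_j\PP_n\Delta_j^2$ is convex and $\sum_{j=1}^Jw_j^{-1}\leq2$,
\[ \widehat R(u)-\widehat R(\hat u)\geq\tfrac12\sum_{j=1}^Jw_j\,\PP_n(\Delta_j-\hat\Delta_j)^2\geq\tfrac14\,\PP_n\{(\beta_J-\hat\beta_J)^\top Z\}^2. \]
The second bound in \eqref{eq:unif} now gives $\|\beta_J-\hat\beta_J\|\leq C\eta$, which completes the proof.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
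\item Chaudhuri, K., Monteleoni, C., and Sarwate, A.~D. (2011). Differentially private empirical risk minimization. {\em J. Mach. Learn. Res.}, 12.
\item Dearborn, K. and Frongillo, R. (2020). On the indirect elicitability of the mode and modal interval. {\em Ann. Inst. Statist. Math.}, 72.
\item Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. {\em Ann. Statist.}, 50. arXiv:1905.10888.
\item Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
\item Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 37.
\item Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\em Mach. Learn.}, 18.
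\item Hedayat, A.~S., Wang, J., and Xu, T. (2015). Minimum clinically important difference in medical studies. {\em Biometrics}, 71. arXiv:1307.3646.
\item Horowitz, J.~L. (1992). A smoothed maximum score estimator for the binary response model. {\em Econometrica}, 60.
\item Jaeschke, R., Singer, J., and Guyatt, G.~H. (1989). Measurement of health status: ascertaining the minimal clinically important difference. {\em Control. Clin. Trials}, 10.
\item Kozumi, H. and Kobayashi, G. (2011). Gibbs sampling methods for Bayesian quantile regression. {\em J. Stat. Comput. Simul.}, 81.
\item Liu, N., Liu, Y., Sasaki, Y., and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
\item Manski, C.~F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. {\em J. Econometrics}, 27.
\item Ramaswamy, H.~G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. {\em J. Mach. Learn. Res.}, 17.
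\item Sikorski, K. (1982). Bisection is optimal. {\em Numer. Math.}, 40.
\item Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. {\em Biometrika}, 106.
\item Syring, N. and Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. {\em Bernoulli}, 29.
\item Wu, P.-S. and Martin, R. (2022). Generalized Bayes inference on a linear personalized minimum clinically important difference. arXiv:2208.12565.
\item Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.
\item Zhou, Z., Zhao, J., and Bisson, L.~J. (2020). Estimation of data adaptive minimal clinically important difference with a nonconvex optimization procedure. {\em Stat. Methods Med. Res.}, 29.
\end{list}

\end{document}
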